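# A SHORT CONVERGENCE PROOF FOR MODEL-BASED ANNEALING RANDOM SEARCH WITH A GROWING NUMBER OF EXPLORATORY SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-based Annealing Random Search (MARS) optimizes a function by fitting an exponential family to importance sampling estimates of Boltzmann distributions. We give a short proof of the theorem of Hu and Hu (2010) that its mean parameters converge with probability one. The proof clips the Boltzmann weights, applies Chebyshev's inequality once, and sums one martingale. We keep the original assumptions on the objective function, the sufficient statistic and the step sizes, and allow any convergent annealing schedule. Of the sample sizes we require only that the expected number of exploratory samples per iteration tend to infinity. This follows from the original sample size condition unless the limiting temperature is zero and the optimal value is negative. In that case, we show by example that the theorem as printed is false.

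## 1 INTRODUCTION

Model-based random search methods optimize a function $H$ by alternately sampling from a probability model and refitting the model to favor the better samples. Examples include the cross-entropy method (Rubinstein and Kroese 2004) and model reference adaptive search (Hu, Fu, and Marcus 2007). The MARS algorithm of Hu and Hu (2010) belongs to this class. Its targets are the Boltzmann distributions of Annealing Adaptive Search (Romeijn and Smith 1994), and its main theorem asserts that the mean parameter of the model converges to that of the limiting Boltzmann distribution.

The argument of Hu and Hu (2010) has three parts: the Boltzmann distributions converge, the bias of their empirical estimates vanishes, and the four conditions of a multivariate version of a stochastic approximation (SA) theorem of Evans and Weber (1986) hold. The first two parts are stated there without proof. A journal treatment is given in Hu and Hu (2011); its text was not available to us, and our comparisons refer to the proceedings paper. Later variants attain a constant sample size by changing the algorithm (Hu, Zhou, and Fan 2014, Zhang and Hu 2017).

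The shortest route we know through existing results has the same three parts. One bounds the sampling error by Theorem 2.1 of Agapiou et al. (2017), treats the Boltzmann distributions by Laplace's method (cf. Hwang 1980), and finishes with an SA argument. Dragomir, Portier, and Priser (2026) use this split into a sampling error and a Laplace error to obtain rates for a closely related optimizer with a smooth objective. The sampling bound involves the second moment of the importance weights, which can diverge as the temperature falls. This route therefore ties the sample size to the temperature.

In this paper, we do not compare the empirical distribution with the Boltzmann distribution at all. Whether a weighted average overshoots its intended limit is decided by the *sign* of a single sum. Clipping the Boltzmann weights at a suitable level can only decrease that sum, and it bounds the weights uniformly in the temperature. One application of Chebyshev's inequality then replaces both the sampling estimate and the Laplace estimate. Since the recursion is linear, a short calculation replaces the SA theorem. Beyond elementary calculus and probability, we use only dominated convergence and the convergence of $L^2$-bounded martingales.

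The individual devices are classical. Replacing a statement about a ratio by one about a linear combination is the idea of Fieller (1954). Importance weights are truncated in Ionides (2008), and for the purpose of a proof in Chatterjee and Diaconis (2018). Bounding weights through a mixture proposal is due to Hesterberg (1995). The level set we use is the one in Laplace's method, and absorbing the tail of the noise series into the iterate is standard in SA (cf. Kushner and Yin 1997). Our contribution is the one-sided combination of these devices, which removes the temperature from the sample size condition.

Section 2 recalls the algorithm and derives its recursion. Section 3 states and proves the convergence theorem. Section 4 gives two examples, one showing that the original statement needs a restriction, and Section 5 concludes.

## 2 THE MARS ALGORITHM

Let $\mathbb X\subseteq\Re^n$ be compact, and let $\nu$ be the Lebesgue or counting measure on $\mathbb X$. All integrals are over $\mathbb X$ and with respect to $\nu$. The objective $H:\mathbb X\to\Re$ is bounded and measurable, with a unique maximizer $x^*$ and optimal value $H^*=H(x^*)$. Given temperatures $T_k>0$ with limit $T^*\ge 0$, the Boltzmann densities are $g_k\propto e^{H/T_k}$. The limiting distribution $g^*$ has density proportional to $e^{H/T^*}$ if $T^*>0$, and is the unit mass at $x^*$ if $T^*=0$.

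The sampling model is a natural exponential family
$$f_\theta(x)=\exp\big(\theta^T\Gamma(x)-K(\theta)\big),\qquad K(\theta)=\ln\int e^{\theta^T\Gamma},$$
where $\Gamma:\mathbb X\to\Re^d$ is measurable and $\theta\in\Theta=\{\theta:|K(\theta)|<\infty\}$. Its mean parameter is $m(\theta)=E_\theta[\Gamma(X)]$.

**Model-based Annealing Random Search (MARS)**

**Step 0:** Fix $\hat\theta_0\in int(\Theta)$ and deterministic sequences of temperatures $T_k>0$, step sizes $\alpha_k\in(0,1]$, sample sizes $N_k\ge1$, and exploration probabilities $\lambda_k\in(0,1]$. Let $k=0$.

**Step 1:** Given the past, draw $X_1,\dots,X_{N_k}$ independently from $\widehat f_k=(1-\lambda_k)f_{\hat\theta_k}+\lambda_kf_{\hat\theta_0}$. Let $\bar g_{k+1}$ be the probability distribution that gives the $i$th draw a weight proportional to $e^{H(X_i)/T_{k+1}}/\widehat f_k(X_i)$.

**Step 2:** Form the mixture $\widehat g_{k+1}=\alpha_k\bar g_{k+1}+(1-\alpha_k)f_{\hat\theta_k}$, and let $\hat\theta_{k+1}$ maximize $E_{\widehat g_{k+1}}[\ln f_\theta(X)]$ over $\Theta$.

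**Step 3:** Increase $k$ by one and return to Step 1.

Step 2 is the Kullback-Leibler projection of Hu and Hu (2010), written without the term that does not depend on $\theta$. We call the draws that come from the component $f_{\hat\theta_0}$ *exploratory*. Their expected number at iteration $k$ is $N_k\lambda_k$.

The following lemma contains all that we need to know about the exponential family. Its recursion is equation (9) of Hu and Hu (2010).

**Lemma 1.** *Suppose that $\Gamma$ is bounded and $\hat\theta_k\in int(\Theta)$ for all $k$. Then $\nu(\mathbb X)<\infty$, there is a constant $c>0$ such that $\widehat f_k\ge c\lambda_k$ on $\mathbb X$ for all $k$, and*
$$m(\hat\theta_{k+1})=(1-\alpha_k)\,m(\hat\theta_k)+\alpha_kE_{\bar g_{k+1}}[\Gamma(X)].\tag{1}$$

*Proof.* Since $\Gamma$ is bounded, $c:=\inf f_{\hat\theta_0}$ is positive. Hence $\widehat f_k\ge c\lambda_k$ and $\nu(\mathbb X)\le1/c$. Boundedness also permits differentiation under the integral, so $\nabla K=m$. Step 2 maximizes $\theta^TE_{\widehat g_{k+1}}[\Gamma(X)]-K(\theta)$. Its gradient vanishes at the interior point $\hat\theta_{k+1}$, which is (1). □

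## 3 GLOBAL CONVERGENCE OF MARS

Let $\mathscr F_k$ be the $\sigma$-field generated by the samples drawn before iteration $k$. The assumptions of Hu and Hu (2010) are as follows.

**Assumptions:**

**A1.** *$\nu\{x:H(x)\ge h\}>0$ for every $h<H^*$.*

**A2.** *$\sup\{H(x):\|x-x^*\|\ge\delta\}<H^*$ for every $\delta>0$.*

**A3.** *$\Gamma$ is bounded on $\mathbb X$ and continuous at $x^*$.*

**A4.** *$\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.*

**A5.** *(a) $T_k\to T^*\ge0$; (b) $\lambda_k\to\lambda^*\in[0,1)$; (c) $e^{2H^*/T_k}/(N_k\lambda_k)\to0$.*

In place of A5(b) and A5(c), we use a condition that involves neither $H$ nor $T_k$.

**A6.** *$N_k\lambda_k\to\infty$.*

**Theorem 2.** *Suppose that A1–A4, A5(a) and A6 hold, and that $\hat\theta_k\in int(\Theta)$ for all $k$. Then*
$$m(\hat\theta_k)\to E_{g^*}[\Gamma(X)]\quad\text{as }k\to\infty\quad w.p.1.$$

**Corollary 3** (Theorem 3 of Hu and Hu 2010). *Suppose that A1–A5 hold, that $\hat\theta_k\in int(\Theta)$ for all $k$, and that $T^*>0$ or $H^*\ge0$. Then the same conclusion holds.*

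*Proof.* In either case $e^{2H^*/T_k}$ is bounded away from zero, so A5(c) implies A6. □

The proviso "$T^*>0$ or $H^*\ge0$" is not printed in the original statement, but that statement is false without it (Example 1). The defect is one of normalization: adding a constant to $H$ changes A5(c) but does not change the algorithm. Theorem 2 applies whatever the sign of $H^*$.

When $T^*=0$, the limit is $\Gamma(x^*)$. Thus, if the components of $\Gamma$ include all coordinates of $x$ and their squares, then $E_{\hat\theta_k}\|X-x^*\|^2\to0$ w.p.1. If $\mathbb X$ is finite and they include the indicator of $x^*$, then $f_{\hat\theta_k}(x^*)\to1$ w.p.1.

**Proof of Theorem 2:** Let $v$ be a coordinate vector of $\Re^d$ or its negative. Put
$$\gamma(x)=v^T\big(\Gamma(x)-E_{g^*}[\Gamma(X)]\big),\qquad \eta_k=E_{\hat\theta_k}[\gamma(X)],\qquad Y_k=E_{\bar g_{k+1}}[\gamma(X)].$$
Then $E_{g^*}[\gamma(X)]=0$, and $|\gamma|\le C$ for some constant $C$ by A3. Recursion (1) becomes
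$$\eta_{k+1}=(1-\alpha_k)\eta_k+\alpha_kY_k.\tag{2}$$
As there are only $2d$ choices of $v$, it suffices to show that $\limsup_k\eta_k\le0$ w.p.1. Fix $\varepsilon>0$ and let $u=\varepsilon-\gamma$.

**[i] Clipping the weights.** If $T^*>0$, let $h=H^*$. If $T^*=0$, then $u(x^*)=\varepsilon$, so A3 gives $u\ge\varepsilon/2$ near $x^*$. In this case use A2 to choose $h<H^*$ such that $u\ge\varepsilon/2$ on $\{H\ge h\}$. In both cases $u\ge0$ wherever $H>h$, and therefore
$$\psi_k:=u\,e^{\min\{H-h,\,0\}/T_{k+1}}\quad\text{satisfies}\quad \psi_k\le u\,e^{(H-h)/T_{k+1}}\quad\text{and}\quad|\psi_k|\le C+\varepsilon.\tag{3}$$
By dominated convergence,
$$J_k:=\int\psi_k\ \longrightarrow\ \begin{cases}\displaystyle\int u\,e^{(H-h)/T^*}=\varepsilon\int e^{(H-h)/T^*}&\text{if }T^*>0,\\[3mm]\displaystyle\int u\,I\{H\ge h\}\ge\frac\varepsilon2\,\nu\{H\ge h\}&\text{if }T^*=0,\end{cases}\tag{4}$$
where the equality uses $E_{g^*}[\gamma(X)]=0$. By A1, the limit is positive in both cases.

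**[ii] Testing the sign.** Using the samples of iteration $k$, let
$$S_k=\frac1{N_k}\sum_{i=1}^{N_k}\frac{\psi_k(X_i)}{\widehat f_k(X_i)}.$$
The difference $\varepsilon-Y_k=E_{\bar g_{k+1}}[u(X)]$ is a positive multiple of $\sum_iu(X_i)e^{(H(X_i)-h)/T_{k+1}}/\widehat f_k(X_i)$, and this sum is at least $N_kS_k$ by (3). Hence $Y_k\ge\varepsilon$ implies $S_k\le0$.

Given $\mathscr F_k$, the variable $S_k$ has mean $J_k$ and variance at most $N_k^{-1}\int\psi_k^2/\widehat f_k$. For all large $k$ we have $J_k>0$, so Chebyshev's inequality, (3) and Lemma 1 give
$$P(Y_k\ge\varepsilon\,|\,\mathscr F_k)\le P(S_k\le0\,|\,\mathscr F_k)\le\frac{(C+\varepsilon)^2\,\nu(\mathbb X)}{c\,J_k^2\,N_k\lambda_k}.$$
The right-hand side is deterministic and tends to zero by (4) and A6. Since $Y_k\le\varepsilon+C\,I\{Y_k\ge\varepsilon\}$, the conditional means $b_k:=E[Y_k\,|\,\mathscr F_k]$ satisfy $\limsup_kb_k\le\varepsilon$ w.p.1.

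**[iii] Averaging.** A series of martingale differences with summable second moments converges w.p.1 (Williams 1991, Chapter 12). By A4, this applies to the differences $\alpha_k(Y_k-b_k)$, which are bounded by $2C\alpha_k$. Hence the tails $r_k=\sum_{j\ge k}\alpha_j(Y_j-b_j)$ exist and tend to zero w.p.1. By (2), the sequence $z_k=\eta_k+r_k$ satisfies
$$z_{k+1}=(1-\alpha_k)z_k+\alpha_k(b_k+r_k).$$
On almost every sample path there is a $k_0$ such that $b_k+r_k\le2\varepsilon$ for all $k\ge k_0$. By induction,
$$z_k-2\varepsilon\le(z_{k_0}-2\varepsilon)\prod_{j=k_0}^{k-1}(1-\alpha_j)\qquad\text{for }k\ge k_0,$$
and the product tends to zero because $\sum_j\alpha_j=\infty$. Thus $\limsup_k\eta_k=\limsup_kz_k\le2\varepsilon$ w.p.1. Taking $\varepsilon=1,\frac12,\frac13,\dots$ completes the proof. □

The convergence of the exact Boltzmann means was not used, and it follows from [i]. Indeed, (3) and (4) give $E_{g_k}[u(X)]>0$ for all large $k$, for each $v$ and $\varepsilon$, so $E_{g_k}[\Gamma(X)]\to E_{g^*}[\Gamma(X)]$. The proof also needs no comparison of successive temperatures, although A5(c) involves $T_k$ while the weights at iteration $k$ involve $T_{k+1}$.

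## 4 EXAMPLES

**Example 1** (A1–A5 do not suffice when $T^*=0$ and $H^*<0$). Let $\mathbb X=\{0,1\}$, $H(x)=x-2$, $\Gamma(x)=x$ and $\hat\theta_0=0$, and take
$$N_k=1,\qquad\lambda_k=\frac12,\qquad T_k=\frac1{k+1},\qquad\alpha_k=\frac1{k+2}.$$
Here $x^*=1$ and $H^*=-1$. Assumptions A1–A5 hold; in particular, the ratio in A5(c) is $2e^{-2(k+1)}$.

Write $p_k=m(\hat\theta_k)$, and let $\xi_k$ be the single point drawn at iteration $k$. That point receives weight one, so
$$p_{k+1}=(1-\alpha_k)p_k+\alpha_k\xi_k,\qquad p_0=\tfrac12,\qquad E[\xi_k\,|\,\mathscr F_k]=\tfrac12p_k+\tfrac14.$$
Every $p_k$ lies in $(0,1)$, so Step 2 always has the solution $\hat\theta_k=\ln\big(p_k/(1-p_k)\big)\in int(\Theta)=\Re$. By induction, $E[p_k]=1/2$ for all $k$. By bounded convergence, $p_k$ cannot tend to $\Gamma(x^*)=1$ w.p.1.

**Example 2** (fast cooling). Suppose that A1–A4 and the interior condition hold, that $H^*=1$, and that $T_k=(1+k)^{-0.6}$. Condition A5(c) requires $N_k\lambda_k$ to outgrow $\exp\big(2(1+k)^{0.6}\big)$. In contrast, A6 is met by $N_k=\max\{10,\lfloor k^{0.502}\rfloor\}$ and $\lambda_k=(1+k)^{-1/2}$, the values used in the experiments of Hu and Hu (2010). With these values, Theorem 2 gives $m(\hat\theta_k)\to\Gamma(x^*)$ w.p.1 for this schedule, and for every other deterministic schedule that tends to zero.

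## 5 CONCLUSIONS

We have proved the convergence of MARS by a sign test on clipped weights, followed by a linear averaging argument. Under the original regularity and step-size assumptions, and for any convergent deterministic annealing schedule, it suffices that $N_k\lambda_k\to\infty$. This recovers the theorem of Hu and Hu (2010) whenever $T^*>0$ or $H^*\ge0$, and supplies a valid condition in the remaining case, where the printed statement fails. Our argument concerns convergence only and does not address their asymptotic normality result.

## REFERENCES

Agapiou, S., O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart. 2017. Importance sampling: Intrinsic dimension and computational cost. *Statistical Science* 32:405–431.

Chatterjee, S., and P. Diaconis. 2018. The sample size required in importance sampling. *Annals of Applied Probability* 28:1099–1135.

Dragomir, R.-A., F. Portier, and V. Priser. 2026. Importance sampling optimization with Laplace principle. arXiv:2604.02882.

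Evans, S. N., and N. C. Weber. 1986. On the almost sure convergence of a general stochastic approximation procedure. *Bulletin of the Australian Mathematical Society* 34:335–342.

Fieller, E. C. 1954. Some problems in interval estimation. *Journal of the Royal Statistical Society, Series B* 16:175–185.

Hesterberg, T. 1995. Weighted average importance sampling and defensive mixture distributions. *Technometrics* 37:185–194.

Hu, J., M. C. Fu, and S. I. Marcus. 2007. A model reference adaptive search method for global optimization. *Operations Research* 55:549–568.

Hu, J., and P. Hu. 2010. An approximate annealing search algorithm to global optimization and its connection to stochastic approximation. In *Proceedings of the 2010 Winter Simulation Conference*.

Hu, J., and P. Hu. 2011. Annealing adaptive search, cross-entropy, and stochastic approximation in global optimization. *Naval Research Logistics* 58:457–477.

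Hu, J., E. Zhou, and Q. Fan. 2014. Model-based annealing random search with stochastic averaging. *ACM Transactions on Modeling and Computer Simulation* 24(4).

Hwang, C.-R. 1980. Laplace's method revisited: Weak convergence of probability measures. *Annals of Probability* 8:1177–1182.

Ionides, E. L. 2008. Truncated importance sampling. *Journal of Computational and Graphical Statistics* 17:295–311.

Kushner, H. J., and G. G. Yin. 1997. *Stochastic approximation algorithms and applications*. New York, NY: Springer-Verlag.

Romeijn, H. E., and R. L. Smith. 1994. Simulated annealing and adaptive search in global optimization. *Probability in the Engineering and Informational Sciences* 8:571–590.

Rubinstein, R. Y., and D. P. Kroese. 2004. *The cross-entropy method*. New York, NY: Springer.

Williams, D. 1991. *Probability with martingales*. Cambridge, UK: Cambridge University Press.

Zhang, Q., and J. Hu. 2017. A two-time-scale adaptive search algorithm for global optimization. In *Proceedings of the 2017 Winter Simulation Conference*.
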